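# SHARP WORST-CASE STABILITY OF NADLER-TYPE ALGORITHMS FOR CONVEX-VALUED EQUILIBRIUM SYSTEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Ding and Ho for a system of generalized mixed implicit equilibrium problems selects one of possibly many solutions. We ask how far that solution moves when the input is perturbed by $t$. The spaces are Hilbert spaces, the set-valued mappings have convex values, and $\Delta<1$ is the contraction rate. We determine the best worst-case modulus among deterministic implementations that see the set-valued mappings only at the iterates. In infinite dimension its order is exactly $(\log(1/t))^{-\log_2(1/\Delta)}$, and nearest points attain it. In each finite dimension $m\ge2$ it is $t^{(2\log(1/\Delta)+o(1))/\log\log(1/t)}$, and an averaged projection attains it. If the algorithm's vanishing tolerance is replaced by a small constant, a Hölder estimate holds in finite dimension, with best exponent asymptotic to $2\log(1/\Delta)/\log m$ as $m\to\infty$.

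*Mathematics Subject Classification*: 49J40, 47H04, 47H10, 54C65.

*Key words and phrases*: System of equilibrium problems, Set-valued contraction, Iterative algorithm, Sensitivity analysis, Metric projection.

## 1. INTRODUCTION

Equilibrium problems with set-valued data are commonly solved by the method of Nadler [1]. At each step one picks, in the new value of the set-valued mapping, a point close to the point picked before. Ding and Ho [2] used this method for a system of generalized mixed implicit equilibrium problems. To allow non-compact values, they let the $n$-th displacement exceed the Hausdorff distance between consecutive values by the factor $1+1/n$. They proved that every run converges to a solution. Solutions need not be unique, so the limit depends on the starting point and on the choices made.

Several kinds of sensitivity have been studied. Moudafi [3] and Huang, Lan and Cho [4] treated parametric equilibrium problems. Lim [5] proved that the fixed point set of a set-valued contraction is Lipschitz stable in the Hausdorff metric. Ricceri [6] proved that this set is an absolute retract when the values are convex. Bargetz, Medjic and Pirk [7] studied generic convergence of successive approximations for mappings with compact convex values. For single-valued mappings, Wiśnicki [8] constructed Hölder retractions onto fixed point sets. These results give no modulus of continuity for the particular solution that Nadler's method returns, and we know of no earlier determination of one.

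In this paper we determine that modulus for convex-valued data in Hilbert spaces. We first construct an approximate projection that is Lipschitz with respect to the set. We then prove stability estimates for the system of [2], under perturbation of both the data and the starting point. Finally, we prove matching lower bounds, in which only the starting point is perturbed.

The lower bounds hold for every deterministic rule that sees the set-valued mapping only at the iterates, including discontinuous rules with unlimited memory. They are worst-case bounds: the problem is chosen after the rule and the size of the perturbation. They show that the factor $1+1/n$ has no effect on the optimal order of stability in infinite dimension, but determines it in every finite dimension $m\ge2$.

## 2. PRELIMINARIES

Let $E$ be a real Hilbert space. Let $CC(E)$ be the family of its nonempty closed bounded convex subsets, with the Hausdorff metric $H$. We write $P_A$ for the metric projection onto $A$. Recall that $H(A,B)$ is the uniform distance between the support functions of $A$ and $B$ on the unit ball, and that support functions are linear under Minkowski convex combinations.

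**Definition 2.1.** A *selector* is any mapping $\sigma:CC(E)\to E$ with $\sigma(A)\in A$ for all $A$.

The following inequality is classical; see Moreau [9].

**Lemma 2.1.** *For $A,B\in CC(E)$ and $u,v\in E$,*
$$\|P_Au-P_Bv\|^2\le\|u-v\|^2+2H(A,B)\big(d(u,A)+d(v,B)\big).$$

*Proof.* Put $a=P_Au$, $b=P_Bv$ and $h=H(A,B)$. Then $\langle u-a,b-a\rangle\le h\,d(u,A)$ and $\langle v-b,a-b\rangle\le h\,d(v,B)$. Add these inequalities and use $2\langle u-v,a-b\rangle\le\|u-v\|^2+\|a-b\|^2$. ∎

Selectors in $\mathbb R^m$ are known to have Lipschitz constant at least of order $\sqrt m$; see Przesławski and Yost [10]. We need a form of this fact that specifies the scale.

**Lemma 2.2.** *Let $\dim E\ge m\ge4$ and let $\sigma$ be a selector. Every closed ball of radius $r$ contains polytopes $B_0,B_1$ with*
$$H(B_0,B_1)\le 8r/m,\qquad\|\sigma(B_0)-\sigma(B_1)\|\ge r/\sqrt m .$$

*Proof.* After translating and scaling, the ball contains $[-1,1]^m$ and $r=\sqrt m$. For $\zeta\in\{-1,1\}^m$ put
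$$C_\zeta=\{v\in[-1,1]^m:\langle v,\zeta\rangle\ge m/2\}.$$
Let $\zeta^i$ be $\zeta$ with its $i$-th sign changed. If $v\in C_\zeta$, then $\langle v,\zeta^i\rangle\ge m/2-2$, so $(1-4/m)v+(4/m)\zeta^i\in C_{\zeta^i}$. Hence $H(C_\zeta,C_{\zeta^i})\le8/\sqrt m$. Averaging over $\zeta$ gives
$$\frac m2\le\mathbb E\langle\sigma(C_\zeta),\zeta\rangle=\frac12\sum_{i=1}^m\mathbb E\,\zeta_i\big(\sigma(C_\zeta)-\sigma(C_{\zeta^i})\big)_i .$$
Thus $\|\sigma(C_\zeta)-\sigma(C_{\zeta^i})\|\ge1$ for some $\zeta$ and $i$. ∎

**Lemma 2.3.** *Let $\sigma,\sigma'$ be selectors and let $h,\delta>0$. Let $(B_\tau)_{0\le\tau\le1}$ be an $h$-Lipschitz path in $CC(E)$ with $\|\sigma(B_0)-\sigma(B_1)\|\ge a$. Then the path contains sets $A,A'$ with*
$$H(A,A')\le\min\{h,\delta\},\qquad\|\sigma(A)-\sigma'(A')\|\ge\frac a4\min\Big\{1,\frac\delta h\Big\}.$$

*Proof.* Divide $[0,1]$ into $q=\lceil h/\delta\rceil\le2\max\{1,h/\delta\}$ equal parts. Two consecutive sets $A'',A'$ satisfy $\|\sigma(A'')-\sigma(A')\|\ge a/q$. One of these two points is at distance at least $a/(2q)$ from $\sigma'(A')$. Take $A=A''$ or $A=A'$ accordingly. ∎

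**Definition 2.2.** Let $\gamma$ be a standard Gaussian vector in $\mathbb R^m$ and let $0<\varepsilon\le1$. The *averaged projection* is
$$\Pi_\varepsilon(u,A)=\mathbb E\,P_A(u+\rho\gamma),\qquad\rho=d(u,A)\sqrt{\varepsilon/m}.$$

**Theorem 2.1.** *For $u,v\in\mathbb R^m$ and $A,B\in CC(\mathbb R^m)$:*

(i) *$\Pi_\varepsilon(u,A)\in A$ and $\|\Pi_\varepsilon(u,A)-u\|\le(1+\varepsilon)d(u,A)$;*

(ii) *$\|\Pi_\varepsilon(u,A)-\Pi_\varepsilon(v,B)\|\le4\sqrt{m/\varepsilon}\,\big(\|u-v\|+H(A,B)\big)$.*

*Proof.* (i) Membership follows from convexity. Let $p=P_Au$ and $q=P_A(u+y)$. Expanding $\|q-u-y\|^2+\|q-p\|^2\le\|p-u-y\|^2$ gives
$$\|q-u\|^2\le\|p-u\|^2+2\langle q-p,y\rangle-\|q-p\|^2\le d(u,A)^2+\|y\|^2.$$
Take $y=\rho\gamma$ and apply Jensen's inequality.

(ii) First let $v=u$ and $h=H(A,B)$. By symmetry we may assume $d:=d(u,A)\ge d(u,B)$. The case $d=0$ is trivial, so let $d>0$ and $\rho=d\sqrt{\varepsilon/m}$. Using this $\rho$ in the definition of $\Pi_\varepsilon(u,B)$ changes that point by at most $h$.

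The function $f=\frac12\big(d(\cdot,B)^2-d(\cdot,A)^2\big)$ has gradient $P_A-P_B$, and $|f(u+y)|\le h(d+\|y\|)$. Gaussian integration by parts and Bessel's inequality give
$$\|\mathbb E\nabla f(u+\rho\gamma)\|=\frac{\|\mathbb E[\gamma f(u+\rho\gamma)]\|}\rho\le\frac{h(d+\rho\sqrt m)}\rho\le2h\sqrt{m/\varepsilon}.$$
This proves (ii), with constant $3$, when $v=u$. In general use $\Pi_\varepsilon(v,B)=\Pi_\varepsilon(u,B+u-v)+v-u$. ∎

**Remark 2.1.** Averaging a gradient and integrating by parts is the mechanism behind the Steiner point [10] and its functional version [11]. The additional feature here is (i): averaging at relative scale $\sqrt\varepsilon$ costs only a factor $1+\varepsilon$ in distance.

## 3. STABILITY FOR THE SYSTEM OF GENERALIZED MIXED IMPLICIT EQUILIBRIUM PROBLEMS

Let $K_1,K_2$ be closed convex subsets of Hilbert spaces. The system of [2] asks for $x=(x_1,x_2)\in K_1\times K_2$, $u_i\in T_i(x_1)$ and $v_i\in S_i(x_2)$ such that, for $i=1,2$ and all $y\in K_i$,
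$$F_i(g_ix_i,y)+\varphi_i(y,g_ix_i)-\varphi_i(g_ix_i,g_ix_i)+\langle G_i(x)+N_i(u_i,v_i),\eta_i(y,g_ix_i)\rangle\ge0.\tag{3.1}$$
Put $w=(u_1,v_1,u_2,v_2)$ and $(U_1,\dots,U_4)(x)=(T_1x_1,S_1x_2,T_2x_1,S_2x_2)$. With the resolvents of [2], define
$$\Phi_i(x,w)=g_i^{-1}J_{\rho_i}^{F_i,\varphi_i}\big(g_ix_i-\rho_i(G_i(x)+N_i(u_i,v_i))\big).$$
By [2, Lemma 3.1], (3.1) is equivalent to $x=\Phi(x,w)$ with $w_j\in U_j(x)$ for all $j$. Products carry the sum norm. We use only the following assumptions, where $0<\Delta<1$.

**(H1)** The mappings $\Phi$ and $U_j$ are $L$-Lipschitz, and the $U_j$ have nonempty closed bounded convex values.

**(H2)** If $a\ge1$ and $\|w_j-w_j'\|\le aH(U_jx,U_jx')$ for all $j$, then $\|\Phi(x,w)-\Phi(x',w')\|\le a\Delta\|x-x'\|$.

Apart from convexity, these are the estimates (3.19)–(3.26) of [2], with the constant $\Delta$ defined there.

Fix *tolerances* $\varepsilon_n\in[0,1]$ with $\Delta\limsup(1+\varepsilon_n)<1$. The algorithm of [2] is the case $\varepsilon_n=1/n$ of the following.

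**Algorithm 3.1.** Given $x^0$ and $w_j^0\in U_j(x^0)$, put $x^n=\Phi(x^{n-1},w^{n-1})$ for $n\ge1$, and choose
$$w_j^n\in U_j(x^n),\qquad\|w_j^n-w_j^{n-1}\|\le(1+\varepsilon_n)H(U_jx^n,U_jx^{n-1}).$$

The *nearest-point rule* takes $w_j^n=P_{U_j(x^n)}w_j^{n-1}$. In finite dimension and for $\varepsilon_n>0$, the *averaged rule* takes $w_j^n=\Pi_{\varepsilon_n}(w_j^{n-1},U_j(x^n))$. Both satisfy the required inequality. We normalize all runs by $\|x^1-x^0\|\le1$.

**Special case.** Let $T:E\to CC(E)$ be a $\Delta$-contraction. With one set-valued mapping $T$ and $\Phi(x,w)=w$, (H1) and (H2) hold. The algorithm becomes
$$z_{n+1}\in T(z_n),\qquad\|z_{n+1}-z_n\|\le(1+\varepsilon_n)H(Tz_n,Tz_{n-1})\quad(n\ge1),\tag{3.2}$$
started from $z_0$ and $z_1\in T(z_0)$.

This is an instance of (3.1). Make the second problem trivial, and take $K_1=E$, $T_1=T$, $g_1=I$, $\varphi_1=0$, $\rho_1=1$ and
$$\eta_1(x,y)=x-y,\quad F_1(x,y)=\alpha\langle x,y-x\rangle,\quad G_1(x)=x_1,\quad N_1(u,v)=-(1+\alpha)u.$$
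The resolvent is $(1+\alpha)^{-1}I$. The contraction constant computed in [2] is $\Delta+2/(1+\alpha)$, which tends to $\Delta$ as $\alpha\to\infty$.

**Definition 3.1.** A *rule* $\mathcal R$ assigns to each history $(z_0,\dots,z_n;A_1,\dots,A_{n+1})$, with $n\ge1$, $A_j\in CC(E)$ and $z_j\in A_j$ for $1\le j\le n$, a point $z_{n+1}\in A_{n+1}$ such that
$$\|z_{n+1}-z_n\|\le(1+\varepsilon_n)H(A_{n+1},A_n).$$
It is applied to $T$ by taking $A_{n+1}=T(z_n)$.

Let $\omega_{\mathcal R}(t)$ be the supremum of $\|\lim z_n-\lim z_n'\|$ over all $\Delta$-contractions $T:E\to CC(E)$ and all pairs of normalized runs with $\|z_0-z_0'\|+\|z_1-z_1'\|\le t$. Put $\omega(t)=\inf_{\mathcal R}\omega_{\mathcal R}(t)$.

Once its past is fixed, a rule acts on the next set as a selector. We will offer sets adaptively to two runs, as in lower bounds for convex body chasing [12]. The next lemma realizes these offers by a single contraction and stops both runs.

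**Lemma 3.1.** *Let $e$ be a unit vector and let $0<c_0\le\dots\le c_N\le\Delta/20$, where $N\ge1$. Put $d_0=1/2$ and $d_{n+1}=(\Delta-10c_{n+1})d_n$. Suppose that $\mathcal R$ produces points $z_n,z_n'$ from compact convex sets $A_n,A_n'$, and that $\delta_n:=\|z_n-z_n'\|>0$ for $0\le n\le N$. Assume:*

(a) *$\delta_0\le c_0d_0$, and for $n<N$ the sets $A_{n+1},A_{n+1}'$ lie in the closed ball with center $z_n+d_ne$ and radius $c_nd_{n+1}$;*

(b) *$H(A_{n+1},A_{n+1}')\le c_n\delta_n$ for $n<N$;*

(c) *$H(A_N,A_N')\le c_N\delta_N$.*

*Then $\omega_{\mathcal R}(\delta_0+\delta_1)\ge\delta_N$.*

*Proof.* Put $A_{N+1}=A_N$ and $A_{N+1}'=A_N'$. For $0\le n\le N$ define
$$V_n(z)=(1-\tau_n(z))A_{n+1}+\tau_n(z)A_{n+1}',\qquad\tau_n(z)=\min\{1,\|z-z_n\|/\delta_n\}.$$
By (b) and (c), $V_n$ is $c_n$-Lipschitz.

Let $I_n$ be the interval with endpoints $\langle z_n,e\rangle$ and $\langle z_n',e\rangle$. Fix $n<N$ and write $c=c_{n+1}$. By (a), $\delta_n\le2cd_n$, so $I_{n+1}$ lies to the right of $I_n$ at distance at least $(1-3c)d_n$. The values of $V_n$ lie within $2cd_{n+1}$ of $z_{n+1}$, and those of $V_{n+1}$ lie within $(1+c)d_{n+1}$ of $z_{n+1}$. Hence $H(V_nz,V_{n+1}z)\le(1+3c)d_{n+1}$ for all $z$.

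Define $T(z)=V_n(z)$ when $\langle z,e\rangle\in I_n$. Between consecutive intervals, interpolate by Minkowski combinations with weights affine in $\langle z,e\rangle$. Use $V_0$ before $I_0$ and $V_N$ after $I_N$. On the slab between $I_n$ and $I_{n+1}$, the Lipschitz constant of $T$ is at most
$$c+\frac{1+3c}{1-3c}\,(\Delta-10c)\le c+(1+9c)(\Delta-10c)\le\Delta.$$
Thus $T$ is a $\Delta$-contraction on $E$.

We have $T(z_n)=A_{n+1}$ and $T(z_n')=A_{n+1}'$, so both sequences are runs of $\mathcal R$ on $T$. They are normalized by (a). Since $T(z_N)=T(z_{N-1})$, (3.2) forces $z_n=z_N$ for all $n\ge N$. The same holds for the second run. ∎

Write
$$\beta=\log_2(1/\Delta),\qquad t_n=(\varepsilon_1\cdots\varepsilon_n)^{1/2},\qquad q_n=\Delta^n\prod_{j=1}^n(1+\varepsilon_j).$$

**Theorem 3.1.** *Consider normalized runs for two systems satisfying* (H1) *and* (H2). *Suppose that their starting points differ by at most $t\le1/3$, and that their mappings $\Phi$ and $U_j$ differ uniformly by at most $t$. Let $D$ be the distance between the limits.*

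(i) *For the nearest-point rule, $D\le C(\log(1/t))^{-\beta}$.*

(ii) *If both spaces have dimension at most $m$ and all $\varepsilon_n>0$, then for the averaged rule*
$$D\le2(C\sqrt m)^n\,\frac t{t_n}+C\sum_{j\ge n}q_j\qquad\text{for every }n.\tag{3.3}$$

*The constant $C$ depends only on $L$ and $\Delta$.*

*Proof.* By (H2), $\|x^{n+1}-x^n\|\le q_n$. Consequently $d(w_j^n,U_jx^{n+1})\le Lq_n$ and $\|w_j^{n+1}-w_j^n\|\le2Lq_n$. Each run is therefore within $C\sum_{j\ge n}q_j$ of its limit at time $n$. For nearest points these bounds hold with $q_n=\Delta^n$.

Let $D_n$ be $t$ plus the distance between the two pairs $(x^n,w^n)$. Then $D_0\le2t$. The two points $x^{n+1}$, and the corresponding values of $U_j$, differ by at most $CD_n$. For the averaged rule, Theorem 2.1 gives $D_{n+1}\le C\sqrt{m/\varepsilon_{n+1}}\,D_n$. This proves (ii).

For nearest points, Lemma 2.1 gives $D_{n+1}\le CD_n+C\sqrt{D_n\Delta^n}$. Put $s_n=D_n/\Delta^n$. There is $C_1\ge2$ such that $s_n\le1$ implies $s_{n+1}\le C_1\sqrt{s_n}$. By induction,
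$$s_n\le C_1^2t^{2^{-n}}\le1\qquad\text{whenever}\quad2^n\le\frac{\log(1/t)}{2\log C_1}.$$
For the largest such $n$ we get $D\le C\Delta^n=C(2^n)^{-\beta}$, which proves (i). If there is no such $n$, then $t$ is bounded below and the bound $D\le C$ suffices. ∎

**Theorem 3.2.** *Let $E$ be infinite-dimensional. There are $c_*,C>0$, depending only on $\Delta$ and not on the tolerances, such that*
$$c_*(\log(1/t))^{-\beta}\le\omega(t)\le C(\log(1/t))^{-\beta}\qquad(0<t\le1/3).$$

*Proof.* The upper bound is Theorem 3.1(i). For the lower bound, fix a rule and take the least $N\ge2$ with $2^{N-1}\ge\log(1/t)$. Put
$$c_n=2^{n-N}\Delta/20,\qquad s_n=(c_n/48)^2\exp(-2^{N-n}).$$
Then $s_{n+1}=c_n\sqrt{s_n}/12$. The numbers $d_n$ of Lemma 3.1 satisfy
$$d_N\ge\tfrac12\Delta^N\prod_{j\ge1}(1-2^{-j})\ge\Delta^N/8.$$

Start with
$$z_0=0,\quad z_0'=(s_1d_1/c_0)e,\quad z_1=d_0e,\quad z_1'=z_1+s_1d_1e,$$
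and with $A_1=\{z_1\}$, $A_1'=\{z_1'\}$. Conditions (a) and (b) hold for $n=0$, and $\delta_0+\delta_1\le\exp(-2^{N-1})\le t$.

Suppose that $1\le n<N$ and $\delta_n\ge s_nd_n$. Let $\sigma,\sigma'$ be the selectors determined by the two pasts. Apply Lemma 2.2 to $\sigma$ in the ball of condition (a), with
$$r=c_nd_{n+1},\qquad m=\lceil8/s_n\rceil\le9/s_n.$$
Apply Lemma 2.3 to the Minkowski segment joining the two polytopes, with $h=\delta=8r/m$. This gives sets $A_{n+1},A_{n+1}'$ in that ball with
$$H(A_{n+1},A_{n+1}')\le c_ns_nd_{n+1}\le c_n\delta_n,\qquad\delta_{n+1}\ge\frac r{4\sqrt m}\ge s_{n+1}d_{n+1}.$$

Thus (a) and (b) hold for all $n<N$. Condition (c) holds because $c_{N-1}s_{N-1}d_N\le c_N\delta_N$. Lemma 3.1 yields $\omega_{\mathcal R}(t)\ge s_N\Delta^N/8$. Since $s_N$ depends only on $\Delta$ and $2^N\le4\log(1/t)$, the result follows. ∎

**Theorem 3.3.** *Let $E=\mathbb R^m$ with $m\ge2$. Suppose that $(\varepsilon_n)$ is positive and nonincreasing, $\varepsilon_n\to0$ and $\varepsilon_n^{1/n}\to1$. Then*
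$$\lim_{j\to\infty}\omega(t_j)^{1/j}=\Delta,$$
*and the modulus of the averaged rule has the same limit. In particular, for $\varepsilon_n=1/n$,*
$$\omega(t)=\exp\Big(-\big(2\log(1/\Delta)+o(1)\big)\frac{\log(1/t)}{\log\log(1/t)}\Big)\qquad(t\to0).\tag{3.4}$$

*Proof.* Fix $0<\theta<1$ and use (3.3) with $t=t_j$ and $n=\lfloor\theta j\rfloor$. Since $t_j/t_n\le\varepsilon_n^{(j-n)/2}$, the first term decays faster than every exponential in $j$. The second is $\Delta^{\theta j+o(j)}$. Letting $\theta\to1$ proves the upper bound.

For the lower bound, fix a rule and work in a plane containing a unit vector $e$. Fix $0<c\le\Delta/20$ and an integer $p\ge5$. Put
$$c_n=c,\qquad k=\Delta-10c,\qquad d_n=k^n/2,\qquad M=1020k^{-p}.$$
We take $n_0\ge p$ sufficiently large, depending only on these constants and the tolerances, and then take $t$ small. For $n\le n_0$ use singletons, with $z_n=(d_0+\dots+d_{n-1})e$ and $z_n'=z_n+\frac12c^nte$. Then (a) and (b) hold for $n<n_0$, and $\delta_0+\delta_1\le t$.

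*The sets offered.* Step $n$ consists of offering $A_{n+1}$ and $A_{n+1}'$. Divide the steps $n\ge n_0$ into blocks $b\le n<b+p$. In such a block put $\varepsilon=\varepsilon_b$ and $\ell=\sqrt\varepsilon\,d_b$.

For a unit vector $\nu$, a *$(\nu,\lambda)$-triangle* has base vertices $o\pm\ell\nu^\perp$ and apex $o-\lambda\nu+s\nu^\perp$, where $|s|\le\ell/2$. The *depth* of one of its points is the total barycentric weight of the two base vertices.

At step $b$ put $\nu_b=e$, $\lambda_b=M\varepsilon d_b$ and $o_b=z_b+d_be$.

At a later step $n$ of the block, $A_n$ is a $(\nu_{n-1},\lambda_{n-1})$-triangle. Let $\pi_n$ be the depth of $z_n$ in it, and choose a base vertex of weight at most $\pi_n/2$. Let $\nu_n$ be the inner unit normal of the side opposite that vertex, and let $\lambda_n$ be the corresponding altitude. For some number $a_n$,
$$\langle A_n,\nu_n\rangle=[a_n,a_n+\lambda_n],\qquad\langle z_n,\nu_n\rangle\le a_n+\lambda_n\pi_n/2.\tag{3.5}$$
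Choose $o_n\in z_n+\mathbb R\nu_n$ with $\langle o_n,\nu_n\rangle=a_n+d_n+\lambda_n$.

We use the following path $(B_\tau)_{0\le\tau\le1}$ of $(\nu_n,\lambda_n)$-triangles.

- In the first three steps of a block, *translate*: $o=o_n+4\ell\tau\nu_n^\perp$ and $s=0$.
- In the other steps, *slide the apex*: $o=o_n$ and $s=(\tau-\frac12)\ell$.

The sets $A_{n+1},A_{n+1}'$ are chosen on this path by Lemma 2.3 with $\delta=c\delta_n$. Thus (b) holds.

If $\lambda\le\ell$, a $(\nu,\lambda)$-triangle has area $\lambda\ell$. Its sides through the apex have lengths in $[\ell/2,2\ell]$ and slopes at most $2\lambda/\ell$ relative to the base. Hence
$$\lambda_{n-1}\le\lambda_n\le4\lambda_{n-1},\qquad\|\nu_n-\nu_{n-1}\|\le2\lambda_{n-1}/\ell.$$
For large $n_0$, induction within the block gives
$$\lambda_n/\ell\le4^pM\sqrt\varepsilon\le1,\qquad\|\nu_n-e\|\le2p4^pM\sqrt\varepsilon.\tag{3.6}$$
All the sets $B_\tau$ therefore lie within $O(\sqrt\varepsilon)d_b$ of $z_n+d_ne$. So (a) holds for large $n_0$.

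*The rule must stay near the apex.* Let $b<n<b+p$. The projections of $A_n$ and $B_\tau$ on the $\nu_n$-axis are intervals that differ by the translation $d_n$. In the direction $\nu_n^\perp$, points of these sets differ by at most $7\ell$. Therefore
$$H(A_n,B_\tau)\le\sqrt{d_n^2+49\ell^2}\le d_n+25\ell^2/d_n.$$
If the first run selects $v\in B_\tau$, it follows that
$$\|v-z_n\|\le(1+\varepsilon)(d_n+25\ell^2/d_n)\le d_n+51k^{-p}\varepsilon d_b\le d_n+\lambda_n/20.$$
If $v$ has depth $\pi$, then (3.5) gives $\langle v-z_n,\nu_n\rangle\ge d_n+\lambda_n(\pi-\pi_n/2)$. Thus
$$\pi\le\pi_n/2+1/20.$$
The first depth in a block is at most $1$. Consequently, at every sliding step, the first run's selector returns a point of depth at most $1/4$ in every $B_\tau$.

*Growth of the separation.* At a translation step, Lemma 2.3 applies with $h=4\ell$ and $a=2\ell$. It gives
$$\delta_{n+1}\ge(c/8)\min\{\ell,\delta_n\}.\tag{3.7}$$

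At a sliding step the path is $2\lambda_n$-Lipschitz, by the slope bound above. Measure $\nu_n^\perp$-coordinates from $o_n$. The point selected in $B_1$ has coordinate at least $\frac34\cdot\frac\ell2-\frac\ell4=\frac\ell8$, and the point selected in $B_0$ has coordinate at most $-\ell/8$. Hence
$$\delta_{n+1}\ge\frac\ell{16}\min\Big\{1,\frac{c\delta_n}{2\lambda_n}\Big\}.\tag{3.8}$$

Stop after the first sliding step with $c\delta_n\ge2\lambda_n$, and put $N=n+1$. Then $\delta_N\ge\ell/16$ and $H(A_N,A_N')\le2\lambda_n$. By (3.6), condition (c) holds for large $n_0$. Lemma 3.1 gives
$$\omega_{\mathcal R}(t)\ge\ell/16\ge\sqrt{\varepsilon_N}\,k^N/32.\tag{3.9}$$

*The stopping time.* Suppose that a block is completed without stopping. For large $n_0$ we must have $\delta_b<\ell$, since otherwise (3.6) and (3.7) would force a stop at step $b+3$. Then (3.6)–(3.8) give, with $\kappa>0$ depending only on $c,k,p$,
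$$\delta_{b+p}\ge\kappa\,\varepsilon_b^{-(p-3)/2}\delta_b.$$
Take $n_0$ so large that $\sqrt{\varepsilon_{n_0}}\le\kappa$, and put $\vartheta=1-4/p$. Since the tolerances are nonincreasing,
$$\delta_{b+p}\ge\varepsilon_b^{-(p-4)/2}\delta_b\ge(t_{b-p}/t_b)^\vartheta\delta_b.$$
Multiply over the completed blocks, and use $\delta_{n_0}=c^{n_0}t/2$ and $\delta_{b+p}\le1$. We obtain $t\le C't_b^\vartheta$, with $C'$ independent of $b$, $t$ and the rule.

Now let $t=t_j$. For $b\ge j$, monotonicity gives $t_b\le t_j^{b/j}$. Hence the construction stops, with $N\le(1+o(1))j/\vartheta$ uniformly over all rules. By (3.9) and $\varepsilon_n^{1/n}\to1$,
$$\liminf_{j\to\infty}\omega(t_j)^{1/j}\ge k^{1/\vartheta}.$$
Let $p\to\infty$ and $c\to0$.

Finally, $t_j=(j!)^{-1/2}$ when $\varepsilon_n=1/n$. Stirling's formula and the monotonicity of $\omega$ give (3.4). ∎

**Remark 3.1.** If $\dim E\ge2$ and $\varepsilon_n\to0$ in any manner, no rule satisfies $\omega_{\mathcal R}(t)=O(t^\alpha)$ with $\alpha>0$. In infinite dimension this follows from Theorem 3.2. In finite dimension, apply Theorem 3.3 to the larger tolerances $\max\{1/n,\sup_{j\ge n}\varepsilon_j\}$ and note that $t_j^{1/j}\to0$.

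**Theorem 3.4.** *Let $E=\mathbb R^m$ and $\varepsilon_n\equiv\varepsilon\in(0,1]$, with $(1+\varepsilon)\Delta<1$. Let $\alpha_m$ be the supremum of the $\alpha$ for which some rule satisfies $\omega_{\mathcal R}(t)=O(t^\alpha)$ as $t\to0$. Then $\alpha_m>0$, and*
$$\lim_{m\to\infty}\alpha_m\log m=2\log(1/\Delta).$$

*Proof.* Use the averaged rule with a constant tolerance $0<\varepsilon'\le\varepsilon$. Put $Q=C\sqrt{m/\varepsilon'}$ and $q=(1+\varepsilon')\Delta$. By (3.3), $\omega_{\mathcal R}(t)\le2tQ^n+Cq^n/(1-q)$. Optimizing in $n$ gives $\alpha_m\ge\log(1/q)/\log(Q/q)>0$. Letting $m\to\infty$ and then $\varepsilon'\to0$ gives $\liminf\alpha_m\log m\ge2\log(1/\Delta)$.

Conversely, fix a rule and $c_n=c\le\Delta/20$, and put $k=\Delta-10c$. Take $m$ so large that $\Gamma=c\sqrt m/32\ge2$. Start with singletons as before, with $\delta_0=t/2$ and $\delta_1=ct/2$. At each step apply Lemmas 2.2 and 2.3 in the ball of condition (a), with $r=cd_{n+1}$, $h=8r/m$ and $\delta=c\delta_n$.

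While $c\delta_n<h$, we have $\delta_{n+1}\ge\Gamma\delta_n$. Stop after the first step with $c\delta_n\ge h$, and put $N=n+1$. Then
$$N\le\frac{\log(1/t)}{\log\Gamma}+O(1),\qquad\delta_N\ge\frac{ck^N}{8\sqrt m},\qquad H(A_N,A_N')\le h\le c\delta_N.$$
Lemma 3.1 gives $\alpha_m\le\log(1/k)/\log\Gamma$. Let $m\to\infty$ and then $c\to0$. ∎

In finite dimension, nearest points are far from optimal. They can be only logarithmically stable on one fixed planar problem.

**Example 3.1.** Let $0<k<\Delta$ and $0<c\le\min\{\Delta-k,(1-k)/3\}$. For $(x,y)\in[0,1]^2$ put $\theta=\sqrt{y/(x+y)}$, with $\theta=0$ if $y=0$, and define
$$T(x,y)=\{(a,s):0\le s\le1,\ 0\le a\le kx+\min(\theta s,cy)\}.$$
Since $\|\nabla\log\theta\|\le1/(2y)$, the function $\min(\theta s,cy)$ is $c$-Lipschitz in $(x,y)$ for each $s$. After composition with the projection onto the square, $T$ is a $\Delta$-contraction of the plane.

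Consider $z_{n+1}=P_{T(z_n)}z_n$, where $z_n=(x_n,y_n)$. From $z_0=(1,0)$ the limit is $(0,0)$. Now start from $(1,t)$ with $0<t\le1/3$. The sequence $(y_n)$ is nondecreasing, because the upper bound on $a$ is nondecreasing in $s$.

If $0<y\le c^2x$, the point of $T(x,y)$ nearest to $(x,y)$ is the corner $(kx+cy,g)$, where $g=c\sqrt{y(x+y)}$. Indeed, the normal cone there is generated by $(1,0)$ and $(1,-\theta)$, and
$$0\le g-y\le\theta\big((1-k)x-cy\big).$$
So, while $r_n=y_n/(c^2x_n)\le1$, we have $x_{n+1}\ge kx_n$ and $r_{n+1}\ge\sqrt{r_n}$.

Put $N=\lceil\log_2\log(1/t)\rceil$. Since $r_0\ge t$, some $n\le N$ has $y_n\ge c^2k^N/3$. The two limits therefore differ by at least
$$\tfrac13c^2\big(2\log(1/t)\big)^{-\log_2(1/k)}.$$

**Remark 3.2.** For convex-valued data in Hilbert spaces, these results add to the earlier ones in the following ways.

(1) They estimate the solution actually computed, whereas [2] proves convergence and [5] compares whole solution sets.

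(2) Theorem 3.1(i), together with Lemma 2.1 for the first step, gives the nearest-point retraction onto the fixed point set a dimension-free modulus on bounded sets. This is a quantitative form of the theorem of [6]. By Example 3.1, the exponent $\beta$ for this retraction cannot be increased, even in the plane.

(3) The lower bounds cover all rules of Definition 3.1. They make no assertion about randomized methods, or about methods that also evaluate $T$ away from the iterates.
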